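# The Pareto regret frontier of bandits against oblivious adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-armed adversarial bandit with horizon $n$ when each arm $a$ has its own regret budget $B_a$ and the losses are fixed in advance. We first determine the Pareto frontier, including its leading constant, when one arm is favoured and the other budgets are sublinear: the smallest attainable regret to the favoured arm is $(1+o(1))\sum_{a\ge2}n/(8B_a)$. In this regime, this answers two questions of Lattimore (2015). We then show that the ordinary minimax regret is at most $(1+o(1))\sqrt{kn/2}$ as $k$ and $n/k$ grow, which halves the known bound $\sqrt{2kn}$. Neither guarantee is possible against adaptive adversaries, even for the pseudo-regret. The policies bias their loss estimates so that the noise created by sampling the actions preserves an exponential law.

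**Keywords.** Adversarial bandits; Minimax regret; Oblivious adversary; Pareto frontier; Reversible diffusions.

## 1. Introduction

A learner often has a default action, such as the system currently in use, and must lose little against it while remaining competitive with the alternatives. With full information this is cheap [8, 11], and Koolen [13] has described the optimal trade-off exactly for two experts.

With bandit feedback it is expensive. For stochastic bandits, Lattimore [14] proved that regret $B_a$ to each arm $a\ge2$ forces regret of order $\sum_{a\ge2}n/B_a$ to arm 1, and that this order is attainable. For adversarial losses he obtained regret $B_1$ to arm 1 together with regret of order $(nk/B_1)\log(nk/B_1^2)$ to the others. He asked whether the upper or the lower bound is tight in the adversarial setting. He also asked whether the constants can be found asymptotically, noting that this had not been done even for equal budgets.

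For equal budgets, the order $\sqrt{kn}$ is due to Auer et al. [3] and Audibert and Bubeck [1]. The upper bound was improved to $\sqrt{8kn}$ in [2] and to $\sqrt{2kn}$ by Lattimore and Szepesvári [15]. Zimmert and Lattimore [20] reached the latter constant with an efficient algorithm, and we know of no better published bound. Diffusion limits have been applied to related games in [4, 12], without determining these constants.

We answer both of Lattimore's questions for a favoured arm. The logarithm is unnecessary, and the constant is $1/8$ for every number of arms (Theorem 2.1). For equal budgets we lower the many-armed constant from $\sqrt2$ to $1/\sqrt2$ (Theorem 2.2). There we do not determine the constant, but only place it in $[1/2,1/\sqrt2]$.

Both upper bounds fail for adaptive adversaries (Proposition 2.4). Obliviousness therefore changes the leading term of the regret to a fixed arm, in contrast to the full-information game [7, Section 4.1]. For comparators that change over time, advantages of obliviousness have recently been found in [18, 19].

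Our policies borrow the inverse-square sampling rule from [1, 2], centred loss estimates from [20], an importance-weighted bonus from Exp3.P [3], and an exponential initial perturbation from [10]. Keeping track of regret through a betting account is familiar from [17]. Subsampling to limit the influence of one data point is familiar from adaptive data analysis [5]. The new ingredient is a choice of bias under which the estimation noise preserves the law of the perturbation (Lemma 3.3).

### Structure of this article

Section 2 explains the mechanism and states the results. The upper bounds are proved in Section 3, where the key step is Proposition 3.4. The lower bounds are proved in Section 4. The appendices treat an auxiliary policy and adaptive adversaries.

### Notations

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Limits are taken along a sequence of problem instances. The word "eventually" and the symbols $o(\cdot)$, $O(\cdot)$ are uniform over loss tables, arms and rounds. Constants denoted by $C$ may depend on an accuracy parameter $\varepsilon$ and on constants already chosen in terms of it.

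## 2. Motivation and discussion of the main results

### 2.1. Bandits with arm-dependent budgets

Let $k\ge2$. The adversary fixes a table $\ell\in[0,1]^{n\times k}$. In round $t$ the learner, who knows $n$, draws an arm $A_t$ and observes only $\ell_{t,A_t}$. Its regret to arm $a$ is
$$R_a=\mathbb E\sum_{t=1}^n(\ell_{t,A_t}-\ell_{t,a}).$$
A vector $(B_1,\dots,B_k)$ is *attainable* if some policy has $R_a\le B_a$ for all arms and all tables. Given $B_2,\dots,B_k>0$, put
$$B_1^*=\inf\{B_1:(B_1,\dots,B_k)\text{ is attainable}\},\qquad \Gamma=\sum_{a=2}^k\frac n{B_a}.$$
The minimax regret $R^*_{n,k}$ is the infimum of all $B$ such that $(B,\dots,B)$ is attainable.

In the proofs we use the centred losses $y=2\ell-1$, which doubles all regrets.

### 2.2. Sampling noise as a measure-preserving diffusion

This subsection is heuristic and is not used in the proofs.

Compare one arm with a default. Measure time in units of $n$ and centred loss in units of $s$, where $\sqrt n\ll s\ll n$. Let $G$ be the cumulative lead of the arm. The learner keeps a position $z>0$, initially standard exponential, and subtracts from it an estimate of the increments of $G$. It samples the arm with probability $(n/s^2)/(Kz^2)$, where $K$ is large.

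In the limit, the randomization of the actions appears as a Brownian motion $W$ that is independent of the table. With a suitable bias,
$$\mathrm dz=-\mathrm dG+K\big(z-\tfrac12z^2\big)\,\mathrm dt+\sqrt K\,z\,\mathrm dW .$$
This equation has two useful properties.

- By Itô's formula, the account $1/(Kz)$ changes on average by the profit from sampling the arm plus $\frac12\mathrm dt$. It starts small and stays positive, so the test costs about $n/(2s)$ in the original units.
- The last two terms have generator $\frac K2\mathrm e^{z}\partial_z(z^2\mathrm e^{-z}\partial_z)$, which preserves $\mathrm e^{-z}\mathrm dz$. A deterministic $G$ only translates the law of $z$. The density of $z$ therefore stays below $\mathrm e^{-z-G}$, however irregular $G$ is.

By the second property, the arm gains about $s$ on average before $z$ approaches zero and the arm is noticed. An adaptive adversary could instead move $G$ only while $z$ is large.

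The main difficulty is that all tests compete for one pull per round. The device that allocates the pulls must not act as an adaptive adversary itself.

### 2.3. The frontier and the minimax regret

**Theorem 2.1.** *Consider any sequence of instances $(n,k,B_2,\dots,B_k)$, with $k\ge2$ fixed or varying, such that*
$$\frac{\max_{a\ge2}B_a}{n}\to0\qquad\text{and}\qquad\frac{\Gamma}{\min_{a\ge2}B_a}\to0. \tag{2.1}$$
*Then*
$$B_1^*=(1+o(1))\sum_{a=2}^k\frac{n}{8B_a}.$$

**Theorem 2.2.** *If $k\to\infty$ and $n/k\to\infty$, then*
$$(1-o(1))\,\frac{\sqrt{kn}}2\le R^*_{n,k}\le(1+o(1))\sqrt{\frac{kn}2}.$$

**Remark 2.3.**

1. The first condition in (2.1) says that the budgets are sublinear. The second says that arm 1 receives a guarantee of smaller order than the other arms.
2. If $B_2=\dots=B_k=B$, then (2.1) reads $\sqrt{kn}\ll B\ll n$, and the frontier is $B_1B\sim(k-1)n/8$.
3. The policies are explicit, but their auxiliary constants are very large. We make no claim about moderate horizons.

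### 2.4. Comparison to adaptive adversaries

An adaptive adversary may choose $\ell_t$ depending on earlier actions and losses. With the same formula for $R_a$ we obtain the pseudo-regret, as in [2]. Denote the corresponding optimal values by $B_1^{\rm ad}$ and $R^{\rm ad}_{n,k}$. We include the following lower bounds for comparison.

**Proposition 2.4.** *Under (2.1), $B_1^{\rm ad}\ge(1-o(1))\Gamma/4$. If $k\to\infty$ and $n/k\to\infty$, then $R^{\rm ad}_{n,k}\ge(1-o(1))\sqrt{kn}$.*

Adaptivity thus costs a factor of at least $2$ on the frontier and at least $\sqrt2$ in the minimax regret. The usual mirror-descent analysis remains valid for adaptive adversaries, so it cannot give either of our upper bounds.

## 3. Proof of the upper bounds

### 3.1. Preliminaries

We may assume $y_{t,a}\in\{-1,1\}$. Indeed, the learner can round each observation randomly without changing its mean. This is equivalent to rounding the table in advance, and it leaves $R_a$ unchanged on average.

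We need the following variant of the forecaster in [1, 2]. It is proved in Appendix A.

**Lemma 3.1.** *Let $b_1,\dots,b_k>0$ and $p\in(0,1]$. Suppose that a learner recommends an arm $J_t$ in each round and then sees $\ell_{t,J_t}$ with conditional probability $p$. It can guarantee, for all $a$,*
$$\mathbb E\sum_{t=1}^n(\ell_{t,J_t}-\ell_{t,a})\le b_a+\frac{2n}p\sum_{j=1}^k\frac1{b_j}.$$

Fix $\varepsilon\in(0,1/10)$ and put
$$c=36/\varepsilon,\qquad c_t=c\,(2-t/n),\qquad H=2c/\varepsilon .$$
Choose $K\ge1$ and then $Z\ge H+1$ such that
$$\frac{1+\log(1+HK)}K\le\varepsilon,\qquad 2H\exp\Big(K-\frac{Z-H-1}2\Big)\le\varepsilon. \tag{3.1}$$
Let $z_*=1/(HK)$, $\varphi(z)=1/(Kz^2)$ and $Q=\varphi(z_*)$.

Each arm in a set $\mathcal A\subseteq[k]$ will be tested at a scale $s_a$. We write
$$\omega_a=n/s_a^2,\qquad\kappa_a=s_a/n,\qquad\text{so that}\qquad\omega_a\kappa_a=1/s_a,\quad\omega_a\kappa_a^2=1/n.$$
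In both applications $\max_a\omega_a\to0$ and $\max_a\kappa_a\to0$. We drop the index when the arm is clear.

For $y\in\{-1,1\}$, define $g_y$ by
$$\frac1{Kg_y(z)}=\frac1{Kz}-\kappa y+\frac{\kappa^2Kz^2}2. \tag{3.2}$$
Eventually $g_y$ is smooth with positive derivative on $[z_*/4,4Z]$. On that interval,
$$g_y(z)-z=Kz^2\Big[\kappa y+\kappa^2K\Big(z-\frac{z^2}2\Big)\Big]+O(\kappa^3). \tag{3.3}$$

### 3.2. The policy

Every $a\in\mathcal A$ has a position $z_a>0$ and is either *hidden* or *open*. Initially all these arms are hidden, and the variables $z_a-z_*$ are independent standard exponentials. The *demand* of arm $a$ in round $t$ is $\omega_a\varphi(z_a)$ if it is hidden and $\omega_ac_t/z_a^2$ if it is open. There is also a default arm $J_t$ and a cumulative price $S_t$, with $S_0=0$.

Round $t$ has five steps.

**(1) Opening.** Each hidden arm with $z_a\le z_*$ becomes open at position $\varepsilon$. Each hidden arm with $z_a\ge Z$ becomes open at position $H$. Open arms stay open.

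**(2) Forecast.** The total hidden demand after a further price increase $x\ge0$ would be
$$d_t(x)=\sum_{a\text{ hidden}}\omega_a\varphi(z_a+x/s_a).$$
Form a continuous nonincreasing forecast $\tilde d_t\ge0$, as specified below, with
$$\sup_{x\ge0}|d_t(x)-\tilde d_t(x)|\le\varepsilon. \tag{3.4}$$
This step may order a *shutdown*. All hidden arms then become open at position $H$, and $d=\tilde d=0$ from that moment on.

**(3) Price.** Let $x_t$ be the smallest $x\ge0$ with
$$\tilde d_t(x)+\sum_{a\text{ open}}\frac{\omega_ac_t}{(z_a+x/s_a)^2}\le1-4\varepsilon .$$
Add $x_t/s_a$ to each $z_a$ and set $S_t=S_{t-1}+x_t$. Denote the resulting demands by $q_{t,a}$.

**(4) Sampling.** Draw exactly one of the following slots.

| Slot | Probability | Arm played |
|---|---|---|
| test of $a$ | $q_{t,a}$ | $a$ |
| monitoring of $a$ | $r_{t,a}$, where $\sum_ar_{t,a}\le\varepsilon$ | $a$ |
| default | $\varepsilon$ | $J_t$ |
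| idle | the remainder, at least $\varepsilon$ by (3.4) | $J_t$ |

Observations from idle slots are discarded. Put $\beta_t=\mathbf 1\{\text{default}\}\,y_{t,J_t}/\varepsilon$.

**(5) Update.** If a hidden arm $a$ was tested, replace $z_a$ by $g_{y_{t,a}}(z_a)$. To the position of each open arm $a$, add
$$\frac1{s_a}\Big(\mathbf 1\{\text{test of }a\}\frac{y_{t,a}+1}{q_{t,a}}-1\Big).$$
Finally subtract $\beta_t/s_a$ from every position.

We use two versions of this scheme.

**Version I (favoured arm).** Let $\mathcal A=\{2,\dots,k\}$, $s_a=2B_a/(1+7\varepsilon)$, $J_t=1$, $r_{t,a}=0$ and $\tilde d_t=0$. There is no shutdown. By (2.1), $\sum_a\omega_a\to0$, so (3.4) holds eventually.

Put $S^\circ=\varepsilon\min_as_a$. If step (3) would bring the price to $S^\circ$ or above, raise it only to $S^\circ$ and stop the scheme. Play this round and all remaining rounds by Lemma 3.1, with $p=1$, $b_1=\sqrt n$ and $b_a=\varepsilon s_a$ for $a\ge2$.

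**Version II (equal budgets).** Let $\mathcal A=[k]$ and $s_a=s=\sqrt{kn/2}$, so that $\omega=2/k$. The arm $J_t$ is recommended by Lemma 3.1, which is fed by the default slots and uses $p=\varepsilon$ and $b_a=\sqrt{2kn/\varepsilon}$. Further constants $\delta\le\varepsilon/2$, $\eta$, $M$, $h$, $N$, depending only on $\varepsilon$, are chosen in Lemma 3.5.

Let $\psi(w)=\sqrt{1+w^2}-1$. Each arm has a counter $W_a$, initially zero, and $\Psi=k^{-1}\sum_a\psi(W_a)$. For a hidden arm we set
$$r_{t,a}=\frac\delta k\big(1-\varepsilon\psi'(W_a)\big),$$
and in step (5) we add to $W_a$ the increment
$$\Delta W_a=\frac1s\Big(\mathbf 1\{\text{monitoring of }a\}\frac{y_{t,a}}{r_{t,a}}-\beta_t\Big).$$
For an open arm, $r_{t,a}=\Delta W_a=0$. Until a shutdown, step (2) proceeds as follows.

- **(a)** If $\Psi\ge\eta^2$ for the $M$-th time, shut down. Call this event $F_1$.
- **(b)** Otherwise, declare a *checkpoint* if $\Psi\ge\eta^2$, or $t-1$ is a multiple of $\lceil hn\rceil$, or at least $\eta k$ arms have opened since the last checkpoint. At a checkpoint, reset all counters to zero and draw a *panel* $I_1,\dots,I_N$ of independent uniform arms. Record $\bar z_j=z_{I_j}$ if $I_j$ is hidden, and $\bar z_j=\infty$ otherwise.
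- **(c)** With $t_0$ the latest checkpoint and $\varphi(\infty)=0$, set
$$\tilde d_t(x)=\frac2N\sum_{j=1}^N\varphi\Big(\bar z_j+\frac{S_{t-1}-S_{t_0-1}+x}s\Big).$$
If (3.4) fails, shut down. Call this event $F_2$.

There are at most $M'=M+1/h+1/\eta+1$ checkpoints.

**Elementary bounds.** In both versions each price increase is at most $Zs_a$. In Version I this follows from the cap $S^\circ$. In Version II the left side in step (3) is at most $(2+4c)/H^2<1/2$ at $x=Hs$. Hidden positions therefore lie in $(z_*,2Z)$ during step (4), and eventually in $(z_*/2,2Z+1)$ after step (5).

For an open arm, $q_{t,a}\le1$ gives $s_az_a\ge\sqrt{cn}$ in step (4). Step (5) lowers $s_az_a$ by at most $2/\varepsilon$, which is eventually less than half of its value. So all positions stay positive.

Let $\sigma\le n$ be the number of rounds completed by the scheme, and let $S$ be the final price, including a truncated last increase. In Version II, $\sigma=n$. We write $\mathbb E_t$ for expectation given everything that precedes the draw of the slot in round $t$, including $J_t$.

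### 3.3. The cost of the tests

Define the monitoring cost
$$\mathcal M=\mathbb E\sum_{t\le\sigma}\sum_ar_{t,a}(y_{t,a}-y_{t,J_t}).$$

**Lemma 3.2.** *Eventually,*
$$\mathbb E\sum_{t\le\sigma}(y_{t,A_t}-y_{t,J_t})\le\Big(\frac12+3\varepsilon\Big)\sum_{a\in\mathcal A}\frac n{s_a}-(1-5\varepsilon)\,\mathbb ES+\mathcal M .$$

*Proof.* Give a hidden arm the account $1/(\kappa Kz)$. Give an open arm the account $c_{t-1}/(\kappa z)$ before step (5) of round $t$, and $c_t/(\kappa z)$ after it. We follow the accounts through the steps.

***Step 1: start and openings.*** By (3.1), the expected initial account is at most
$$\frac{1+\log(1+1/z_*)}{\kappa K}\le\frac\varepsilon\kappa .$$
Opening at $\varepsilon$ does not increase the account, since $1/(Kz_*)=2c/\varepsilon$. Opening at $H$ increases it by at most $2c/(\kappa H)=\varepsilon/\kappa$. Each arm opens at most once.

***Step 2: price increases.*** As $x$ grows, each account decreases at a rate at least equal to the arm's demand. For $x<x_t$, the total demand is at least $1-5\varepsilon$ by (3.4). Hence the price increases remove at least $(1-5\varepsilon)S$ in total.

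***Step 3: hidden arms.*** By (3.2), a test changes the account by $-y_{t,a}+\kappa Kz^2/2$. A default slot changes it by $q_{t,a}\beta_t+O(\omega/s)$. Since $q_{t,a}\kappa Kz^2=1/s$, the expected change in step (5) is eventually at most
$$-q_{t,a}(y_{t,a}-y_{t,J_t})+\frac{1+\varepsilon}{2s}.$$

***Step 4: open arms.*** Let $\Delta$ be the change of position in step (5), and let $q=q_{t,a}$. Then $\Delta\ge-z/2$, $\mathbb E_t[s\Delta]=y_{t,a}-y_{t,J_t}$, and
$$\mathbb E_t(s\Delta)^2\le3\Big(\frac4q+1+\frac1\varepsilon\Big)\le\frac{18}{\varepsilon q}.$$
Using $c_t/(\kappa z^2)=qs$, we have
$$\frac{c_t}{\kappa(z+\Delta)}-\frac{c_{t-1}}{\kappa z}\le-qs\Delta+\frac{2qs\Delta^2}z-\frac c{sz}.$$
As $c=36/\varepsilon$, the expected change is at most $-q(y_{t,a}-y_{t,J_t})$.

Finally, the accounts are nonnegative at the end, $1/\kappa_a=n/s_a$, and
$$\mathbb E_t[y_{t,A_t}-y_{t,J_t}]=\sum_a(q_{t,a}+r_{t,a})(y_{t,a}-y_{t,J_t}).$$
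Summing the four contributions proves the claim. ∎

### 3.4. The lead of a fixed arm

The next lemma shows that a test acts on an exponential density bound like a translation. All terms of order $\kappa^2$ cancel.

**Lemma 3.3.** *Let $\nu$ be a sub-probability density supported in $[z_*,2Z]$, with $\nu(z)\le L\mathrm e^{-z}$. Let $0\le\pi\le1/(4Q)$. Move a point $z$ to $g_y(z)$ with probability $\pi\varphi(z)$, and leave it in place otherwise. For small $\kappa$, the new density satisfies*
$$\nu'(z)\le L\mathrm e^{-z}\exp\big(\pi(\kappa y+C\kappa^3)\big).$$

*Proof.* The density $\nu'$ vanishes outside $[z_*/2,3Z]$. Every $z'$ in this interval satisfies $\pi\varphi(z')\le1$ and equals $g_y(z)$ for a unique $z\in[z_*/4,4Z]$. We have
$$\nu'(z')=(1-\pi\varphi(z'))\,\nu(z')+\frac{\pi\varphi(z)\nu(z)}{g_y'(z)}.$$
Differentiating (3.2) gives $\varphi(z)/g'_y(z)=\varphi(z')/(1-\kappa^2K^2z^3)$. With $\Delta=z'-z=O(\kappa)$, it follows that
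$$\frac{\nu'(z')}{L\mathrm e^{-z'}}\le1+\pi\varphi(z')\Big[\frac{\mathrm e^\Delta}{1-\kappa^2K^2z^3}-1\Big]=1+\pi\varphi(z')\Big[\Delta+\frac{\Delta^2}2+\kappa^2K^2z^3+O(\kappa^3)\Big].$$
By (3.2),
$$\Delta=Kzz'\Big(\kappa y-\frac{\kappa^2Kz^2}2\Big),\qquad \frac z{z'}=1-\kappa yKz+O(\kappa^2).$$
Since $y^2=1$, we obtain, up to errors $O(\kappa^3)$,
$$\varphi(z')\Delta=\kappa y-\kappa^2Kz-\frac{\kappa^2Kz^2}2,\qquad\frac{\varphi(z')\Delta^2}2=\frac{\kappa^2Kz^2}2,\qquad\varphi(z')\kappa^2K^2z^3=\kappa^2Kz.$$
These three expressions add up to $\kappa y$. We conclude with $1+u\le\mathrm e^u$. ∎

Now fix $i\in\mathcal A$, write $s,\omega,\kappa$ for its parameters, and define its lead by
$$G_t=\frac1s\Big(\sum_{u\le t}(\beta_u-y_{u,i})-S_t\Big).$$
By optional stopping,
$$s\,\mathbb EG_\sigma=\mathbb E\sum_{t\le\sigma}(y_{t,J_t}-y_{t,i})-\mathbb ES_\sigma. \tag{3.5}$$

**Proposition 3.4.** *For any fixed values of the constants, eventually*
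$$\mathbb EG_\sigma\le1+3\varepsilon+H\,\mathbb P(\text{shutdown}).$$

*Proof.* Let $\tau\le\sigma$ be the number of rounds in which $i$ is hidden during step (4). Let $z_i(t)$ be its position at the end of round $t$. For $t\le\tau$,
$$z_i(t)=z_*+Y_t-G_t. \tag{3.6}$$
Here $Y_0$ is standard exponential and, with $z$ the position in step (4),
$$Y_t-Y_{t-1}=\mathbf 1\{\text{test of }i\}\big(g_{y_{t,i}}(z)-z\big)-y_{t,i}/s .$$

***Step 1: a rough tail bound.*** By (3.3), eventually
$$\varphi(z)\big(\mathrm e^{(g_y(z)-z)/2}-1\big)=\frac{\kappa y}2+\kappa^2K\Big(\frac z2-\frac{z^2}8\Big)+O(\kappa^3)\le\frac{\kappa y}2+\kappa^2K .$$
Thus $\mathbb E_t\,\mathrm e^{(Y_t-Y_{t-1})/2}\le\mathrm e^{K/n}$ on $\{t\le\tau\}$. Put $Y^*=\max_{t\le\tau}Y_t$. Since $\mathbb E\,\mathrm e^{Y_0/2}=2$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P(Y^*\ge r)\le2\mathrm e^{K-r/2}. \tag{3.7}$$

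***Step 2: a run that does not see $z_i$.*** Draw each slot in two stages. In the first stage, merge the test of $i$ and the idle slot into one *residual* slot. If the residual slot is drawn, decide between its two parts with an independent uniform variable $U_t$. In Version II, draw all panels in advance.

Define a *reference run* on the same table and with the same randomness, except that it uses neither $Y_0$ nor $(U_t)$. It differs from the actual run in three ways.

- Arm $i$ has no position and is never opened in step (1). It keeps its monitoring slot and its counter.
- Arm $i$ contributes nothing to $d_t$ or $\tilde d_t$.
- In Version II, the tolerance in (c) is $3\varepsilon/2$ instead of $\varepsilon$.

End the reference run when it stops or shuts down. Let $\mathcal G$ be the $\sigma$-field it generates. Because the table is fixed, $\mathcal G$ is independent of $Y_0$ and $(U_t)$.

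Let $\Omega_0$ be the event that no panel contains $i$. It has probability one in Version I and at least $1-M'N/k$ in Version II.

On $\Omega_0$, the two runs agree in rounds $1,\dots,\tau$. To see this by induction, note that while $i$ is hidden and outside the panels, $z_i$ affects the rest of the scheme only through the check in (c). The two demand curves differ by at most $\omega Q\le\varepsilon/2$. So the reference run passes this check whenever the actual run does.

Mark quantities of the reference run with a bar. Let $\chi_t$ be the indicator of its residual slot, and let $f_t\ge\varepsilon/2$ be the conditional probability of that slot. Put
$$\tilde G_t=\frac1s\Big(\sum_{u\le t}\Big(\bar\beta_u-\frac{\chi_u}{f_u}y_{u,i}\Big)-\bar S_t\Big).$$
The process $\tilde G-\bar G$ is a martingale with second moment at most $2n/(\varepsilon s^2)=2\omega/\varepsilon$. By Doob's inequality, the event
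$$\Omega_1=\Big\{\max_t|\tilde G_t-\bar G_t|\le\omega^{1/4}\Big\}$$
has probability $1-o(1)$.

***Step 3: the sharp tail bound.*** Attach a particle to the reference run, starting at $z_*+Y_0$. In round $t$, kill it if it lies outside $(z_*,Z)$. Otherwise:

1. add $\bar x_t/s$;
2. apply $g_{y_{t,i}}$ with probability $\chi_t\omega\varphi(z)/f_t$, where $z$ is the current position, using $U_t$;
3. subtract $\bar\beta_t/s$.

On $\Omega_0$, this particle survives rounds $1,\dots,\tau$ and equals $z_i$ during them.

Condition on $\mathcal G$, so that both translations are deterministic. Let $\nu_t$ be the sub-probability density of the surviving particle after round $t$. Initially $\nu_0(z)\le\mathrm e^{z_*-z}$. Killing lowers the density, and a translation by $x$ multiplies an exponential bound by $\mathrm e^x$. Lemma 3.3 applies with $\pi=\chi_t\omega/f_t$, for which
$$\pi\kappa=\frac{\chi_t}{f_ts},\qquad\pi\kappa^3\le\frac{2\kappa}{\varepsilon n}.$$
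By induction,
$$\nu_t(z)\le\exp(z_*-z-\tilde G_t+C\kappa).$$
The surviving particle is positive. It therefore survives $t$ rounds with conditional probability at most $\exp(z_*-\tilde G_t+C\kappa)$.

Apply this at the first time when $\tilde G_t>r-\omega^{1/4}$, which is $\mathcal G$-measurable. On $\Omega_0\cap\Omega_1\cap\{G_\tau>r\}$, that time exists and is at most $\tau$. Hence, uniformly in $r>0$,
$$\mathbb P(G_\tau>r)\le\mathrm e^{z_*-r}+o(1).$$
By (3.6), $G_\tau\le1+Y^*$, so (3.7) provides a fixed integrable bound on this tail. Integrating over $r$ gives, eventually,
$$\mathbb EG_\tau^+\le\mathrm e^{z_*}+o(1)\le1+\varepsilon. \tag{3.8}$$

***Step 4: the open phase.*** Suppose $\tau<\sigma$, and let $z^\circ\in\{\varepsilon,H\}$ be the position at which $i$ opens. For $t>\tau$, the process $z_i(t)-z^\circ+G_t-G_\tau$ is a sum of martingale differences. Since $z_i(\sigma)>0$,
$$\mathbb EG_\sigma\le\mathbb E\big[G_\tau+z^\circ\mathbf 1\{\tau<\sigma\}\big].$$
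If $i$ opens because $z_i(\tau)\ge Z$, and $Y^*<Z-H-1$, then $G_\tau+H\le0$ by (3.6). Therefore, in all cases,
$$G_\tau+z^\circ\mathbf 1\{\tau<\sigma\}\le G_\tau^++\varepsilon+H\mathbf 1\{Y^*\ge Z-H-1\}+H\mathbf 1\{\text{shutdown}\}.$$
The claim follows from (3.8), (3.7) and (3.1). ∎

### 3.5. Shutdowns in Version II

Frequent large movements of the table may exhaust the checkpoints. The monitoring slots bet on such movements and earn enough to pay for the resulting shutdown.

**Lemma 3.5.** *The constants $\delta,\eta,M,h,N$ can be chosen, in this order, so that eventually*
$$\mathcal M\le4\varepsilon s-Hs\,\mathbb P(F_1)\qquad\text{and}\qquad H\,\mathbb P(F_2)\le\varepsilon .$$

*Proof.* Let $\tau_a$ be the number of rounds in which $a$ is hidden during step (4).

***Step 1: the monitoring cost.*** By the definition of $r_{t,a}$,
$$\mathcal M=\frac\delta k\sum_a\mathbb E\sum_{t\le\tau_a}(y_{t,a}-y_{t,J_t})-\frac{\delta\varepsilon s}k\sum_a\mathbb E\sum_{t\le\tau_a}\psi'(W_a)\Delta W_a. \tag{3.9}$$

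By (3.3), step (5) changes a hidden position by $(y_{t,a}-y_{t,J_t})/s+O(1/n)$ in conditional mean. Step (3) only increases it, and $z_a(\tau_a)-z_a(0)\le2Z+1$. The first term in (3.9) is therefore at most $C\delta s$, where $C$ does not depend on $\delta$. Choose $\delta\le\varepsilon/2$ with $C\delta\le\varepsilon$.

Let $Q'=2/(Kz_*^3)$, the Lipschitz constant of $\varphi$ on $[z_*,\infty)$. Choose $\eta\le1$ with $(2Q+6Q')\eta\le\varepsilon/2$, and put $M=\lceil H/(\delta\varepsilon\eta^2)\rceil$.

Since $\psi''\le1$,
$$\psi'(W_a)\Delta W_a\ge\psi(W_a+\Delta W_a)-\psi(W_a)-\tfrac12(\Delta W_a)^2 .$$
Moreover,
$$\mathbb E_t(\Delta W_a)^2\le\frac{2k/\delta+1/\varepsilon}{s^2}\le\frac6{\delta n}.$$
Between resets, the increments of $\Psi$ telescope to a nonnegative value. On $F_1$ these values add up to at least $M\eta^2$. The second term in (3.9), with its sign, is thus at most
$$-\delta\varepsilon s\big(M\eta^2\,\mathbb P(F_1)-3/\delta\big)\le3\varepsilon s-Hs\,\mathbb P(F_1).$$
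This proves the first assertion.

***Step 2: movement between checkpoints.*** Let $\xi_a(t)$ be the sum, over rounds $u\le\min\{t,\tau_a\}$, of
$$\mathbf 1\{\text{test of }a\}\big(g_{y_{u,a}}(z_a)-z_a\big)-\mathbf 1\{\text{monitoring of }a\}\frac{y_{u,a}}{s\,r_{u,a}} .$$
These increments are $O(\kappa)$. By (3.3), their conditional means and second moments are $O(1/n)$.

We use the Burkholder–Rosenthal inequality [6]: a martingale $X$ started at zero satisfies
$$\mathbb E\max_t|X_t|^4\le C\Big(\mathbb E\langle X\rangle^2+\sum_t\mathbb E|\Delta X_t|^4\Big),$$
where $\langle X\rangle$ is its total predictable variation. Cut time into consecutive cells of length $\lceil hn\rceil$, with $h\le1$. On one cell, the oscillation of $\xi_a$ eventually has fourth moment at most $C(h^2+h\kappa^2)$. There are at most $2/h$ cells. The largest oscillation $O_a$ over all cells thus satisfies
$$\mathbb EO_a\le C(h+\kappa^2)^{1/4},$$
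where $C$ does not depend on $h$ or $N$.

Consider (c) in round $t$, with latest checkpoint $t_0$. The times $t_0-1$ and $t-1$ lie in one cell, and fewer than $\eta k$ arms have opened since the checkpoint. Also $\Psi<\eta^2$, so $k^{-1}\sum_a|W_a|\le2\eta$ by Jensen's inequality. Each arm that is still hidden satisfies
$$z_a(t-1)-z_a(t_0-1)-\frac{S_{t-1}-S_{t_0-1}}s=W_a+\xi_a(t-1)-\xi_a(t_0-1).$$
If $k^{-1}\sum_aO_a\le\eta$, it follows that
$$\sup_{x\ge0}\big|d_t(x)-d_{t_0}(x+S_{t-1}-S_{t_0-1})\big|\le2Q\eta+6Q'\eta\le\frac\varepsilon2 .$$

***Step 3: panel errors.*** Assign the value $\infty$ to open arms. Each function $z\mapsto\varphi(z+x/s)$ is monotone on $[z_*,\infty]$ with values in $[0,Q]$. Hence $\sup_x|d_{t_0}-\tilde d_{t_0}|$ is at most $2Q$ times the uniform distance between the distribution functions of the population and of the panel.

By the Dvoretzky–Kiefer–Wolfowitz inequality [16], this distance exceeds $u$ with conditional probability at most $2\mathrm e^{-2Nu^2}$. Take $u=\varepsilon/(4Q)$ and combine with Step 2 and Markov's inequality:
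$$\mathbb P(F_2)\le\frac{C(h+\kappa^2)^{1/4}}\eta+2M'\exp\Big(-\frac{N\varepsilon^2}{8Q^2}\Big).$$
Choosing $h$ small and then $N$ large makes this eventually at most $\varepsilon/H$. ∎

### 3.6. Conclusion

*Upper bound in Theorem 2.1.* Use Version I, and put
$$\Gamma'=\sum_{a\ge2}\frac n{s_a}=\frac{(1+7\varepsilon)\Gamma}2,\qquad\varrho=6\sqrt n+\frac{4\Gamma'}\varepsilon .$$
Since $n\le\Gamma'\min_as_a$, condition (2.1) gives $\Gamma'\le\varrho\le S^\circ/2$ eventually.

By Lemma 3.1, the rounds after a stop add at most $\varrho$ to the centred regret to arm 1. They add at most $2\varepsilon s_i+\varrho$ to the centred regret to an arm $i\ge2$.

On $\{\sigma<n\}$ we have $S=S^\circ$. So Lemma 3.2 yields
$$2R_1\le\Big(\frac12+3\varepsilon\Big)\Gamma'+\big(\varrho-(1-5\varepsilon)S^\circ\big)\mathbb P(\sigma<n)\le\Big(\frac12+3\varepsilon\Big)\Gamma' .$$
For $i\ge2$, Lemma 3.2, (3.5) and Proposition 3.4 yield
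$$2R_i\le\Gamma'+(1+3\varepsilon)s_i+S^\circ+2\varepsilon s_i+\varrho\le(1+7\varepsilon)s_i=2B_i .$$
Thus $B_1^*\le(1+6\varepsilon)(1+7\varepsilon)\Gamma/8$ eventually, and $\varepsilon$ is arbitrary. ∎

*Upper bound in Theorem 2.2.* Use Version II, where $kn/s=2s$. By Lemma 3.1,
$$\mathbb E\sum_{t=1}^n(y_{t,J_t}-y_{t,i})\le8s/\sqrt\varepsilon .$$
Lemma 3.2 and (3.5) then give
$$2R_i\le(1+6\varepsilon)s+(1-5\varepsilon)s\,\mathbb EG_n+40\sqrt\varepsilon\,s+\mathcal M .$$
By Proposition 3.4 and Lemma 3.5, $\mathbb EG_n\le1+4\varepsilon+H\,\mathbb P(F_1)$. The term involving $F_1$ is cancelled by the bound on $\mathcal M$. Hence $R_i\le(1+7\varepsilon+20\sqrt\varepsilon)\,s$ for all $i$, where $s=\sqrt{kn/2}$ and $\varepsilon$ is arbitrary. ∎

## 4. Proof of the lower bounds

### 4.1. Preliminaries

We use a change of measure in the style of [3, 9, 14], with gaps that grow over time. Fix a policy and a small $\varepsilon>0$. Let $\theta_t=(n-t+1)/n$, and let $n_0$ be the last round with $\theta_t\ge\varepsilon$.

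Choose deterministic numbers $\alpha_{t,a}\ge0$ that are uniformly $o(1)$ and vanish for $t>n_0$. Under $\mathbb P_0$, the entries $y_{t,a}\in\{-1,1\}$ are independent with means $\alpha_{t,a}$. Under $\mathbb P_a$, the means of arm $a$ are changed to $-\alpha_{t,a}$. A guarantee that holds for every table also holds under each of these laws.

Put $u_{t,a}=\mathbb P_0(A_t=a)$. Let $\Lambda$ be the likelihood ratio $\mathrm d\mathbb P_a/\mathrm d\mathbb P_0$ of the observed history up to the choice of $A_t$. By the chain rule,
$$D_{t,a}:=-\mathbb E_0\log\Lambda=\sum_{v<t}u_{v,a}\,\alpha_{v,a}\log\frac{1+\alpha_{v,a}}{1-\alpha_{v,a}}\le(2+o(1))\sum_{v<t}u_{v,a}\alpha_{v,a}^2. \tag{4.1}$$

**Lemma 4.1.** *For $\theta\in[\varepsilon,1]$ and $C_\varepsilon=1+2\log(1/\varepsilon)$,*
$$\mathbb P_a(A_t\ne a)\ge\theta\big(1+\log(1/\theta)-\varepsilon-D_{t,a}-C_\varepsilon u_{t,a}\big).$$

*Proof.* Write $u=u_{t,a}$. Integrate the inequality $\Lambda\ge\theta(1+\log(\Lambda/\theta))$ over $\{A_t\ne a\}$ under $\mathbb P_0$. This gives
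$$\mathbb P_a(A_t\ne a)\ge\theta\Big((1-u)\big(1+\log\tfrac1\theta\big)-D_{t,a}-\mathbb E_0\big[\mathbf 1\{A_t=a\}\log\Lambda\big]\Big).$$
By Jensen's inequality, the last expectation is at most $u\log(1/u)\le\varepsilon+u\log(1/\varepsilon)$. ∎

### 4.2. Lower bound in Theorem 2.1

Suppose the policy attains $(B_1,\dots,B_k)$. Let $\alpha_{t,1}=0$. For $a\ge2$ and $t\le n_0$, let
$$\alpha_{t,a}=\frac{s_a}{n\theta_t},\qquad s_a=2B_a.$$
These numbers are $o(1)$ by (2.1). Put $\rho_a=\sum_t\alpha_{t,a}u_{t,a}$. The guarantee for arm 1 under $\mathbb P_0$ gives $2B_1\ge\sum_{a\ge2}\rho_a$.

Under $\mathbb P_a$, every other arm has nonnegative mean. Lemma 4.1 with $\theta=\theta_t$ therefore gives
$$s_a\ge\sum_{t\le n_0}\alpha_{t,a}\mathbb P_a(A_t\ne a)\ge\frac{s_a}n\sum_{t\le n_0}\Big(1+\log\frac1{\theta_t}-\varepsilon-D_{t,a}-C_\varepsilon u_{t,a}\Big).$$
By (4.1),
$$\sum_{t\le n_0}D_{t,a}\le(2+o(1))\sum_vn\theta_v\,u_{v,a}\alpha_{v,a}^2=(2+o(1))\,s_a\rho_a .$$
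Also $\sum_{t\le n_0}u_{t,a}\le n\rho_a/s_a$. With $I(\varepsilon)=\int_\varepsilon^1(1+\log(1/\theta)-\varepsilon)\,\mathrm d\theta$, we obtain
$$s_a\ge\big(I(\varepsilon)-o(1)\big)s_a-\Big((2+o(1))\frac{s_a^2}n+C_\varepsilon\Big)\rho_a .$$
By (2.1), $s_a^2/n\to\infty$ uniformly in $a$. Hence
$$\rho_a\ge\big(I(\varepsilon)-1-o(1)\big)\frac n{4B_a}.$$
Summing over $a$ gives $B_1\ge(I(\varepsilon)-1-o(1))\Gamma/8$. Since $I(\varepsilon)\to2$ as $\varepsilon\to0$, the proof is complete. ∎

### 4.3. Lower bound in Theorem 2.2

For all arms and $t\le n_0$, let $\alpha_{t,a}=\alpha_t=\frac12\sqrt{k/(n\theta_t)}$. Since $\sum_au_{t,a}=1$, (4.1) gives
$$\frac1k\sum_aD_{t,a}\le\frac12\log\frac1{\theta_t}+o(1).$$
Apply Lemma 4.1 with $\theta=\sqrt{\theta_t}$ and average over $a$. The centred regret to $a$ under $\mathbb P_a$ has average
$$\frac1k\sum_a\sum_{t\le n_0}2\alpha_t\,\mathbb P_a(A_t\ne a)\ge n_0\sqrt{k/n}\,\big(1-\varepsilon-o(1)\big).$$
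Thus $2R^*_{n,k}\ge((1-\varepsilon)^2-o(1))\sqrt{kn}$, and $\varepsilon$ is arbitrary. ∎

## Appendix A. Proof of Lemma 3.1

Let $\gamma_t=2(n-t)/p$ and $X_{t,a}=b_a+\sum_{u\le t}\hat\ell_{u,a}$, with the estimates $\hat\ell$ defined below. Put
$$\Phi_t=\sup_{v<\min_aX_{t,a}}\Big(v-\sum_a\frac{\gamma_t}{X_{t,a}-v}\Big).$$
In round $t$, let $v$ attain the supremum in $\Phi_{t-1}$, and put $\zeta_a=X_{t-1,a}-v$. By the first-order condition, the numbers $P_a=\gamma_{t-1}/\zeta_a^2$ sum to one. In particular $\zeta_a\ge1$.

Draw $J_t\sim P$. Set $\hat\ell_{t,a}=\ell_{t,a}/(pP_a)$ if $J_t=a$ and the loss is seen, and $\hat\ell_{t,a}=0$ otherwise. Using the same $v$ in $\Phi_t$ gives
$$\Phi_t-\Phi_{t-1}\ge\sum_a\Big(P_a\hat\ell_{t,a}-\frac{P_a\hat\ell_{t,a}^2}{\zeta_a}+\frac{2/p}{\zeta_a+\hat\ell_{t,a}}\Big).$$
Given the past, $P_a\hat\ell_{t,a}^2$ has mean at most $1/p$. By Jensen's inequality, $1/(\zeta_a+\hat\ell_{t,a})$ has mean at least $1/(2\zeta_a)$. Hence $\mathbb E[\Phi_t-\Phi_{t-1}]\ge\mathbb E\ell_{t,J_t}$.

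Finally, $\Phi_n\le X_{n,a}$, and the choice $v=0$ gives $\Phi_0\ge-\gamma_0\sum_j1/b_j$. Summing over $t$ proves the lemma. ∎

## Appendix B. Proof of Proposition 2.4

We use the notation of Section 4.1, but let $\alpha_{t,a}$ depend on the observed history. Let $\Lambda_{t,a}$ be the likelihood ratio $\mathrm d\mathbb P_a/\mathrm d\mathbb P_0$ of that history after round $t$. It is a $\mathbb P_0$-martingale, and it is multiplied by $(1-\alpha_{t,a}y_{t,a})/(1+\alpha_{t,a}y_{t,a})$ when $a$ is played.

***Step 1: one arm.*** Take $w=w_a>0$ with $wn\to\infty$. Call $a$ *active* in round $t$ if $t\le n_0$ and its likelihood ratio has so far stayed in $[\varepsilon,1/\varepsilon]$. While $a$ is active, set
$$\alpha_{t,a}=(wn\theta_t\Lambda_{t-1,a})^{-1/2}=o(1).$$
Afterwards set $\alpha_{t,a}=0$.

Let $V_t=2\sqrt{w(n-t)\Lambda_{t,a}}$. Under $\mathbb P_0$, a pull of $a$ multiplies $\sqrt{\Lambda_{t-1,a}}$ by $\sqrt{1-\alpha_{t,a}^2}$ in mean. So in an active round, the expected decrease of $V$, given the past and $A_t$, is at most
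$$(1+o(1))\,\alpha_{t,a}\big(\mathbf 1\{A_t=a\}+w\Lambda_{t-1,a}\big).$$
After the last active round $T$, we have $n-T<\varepsilon n$ or $\Lambda_{T,a}\notin[\varepsilon,1/\varepsilon]$. In each case $V_T\le\sqrt\varepsilon\,(1+\Lambda_{T,a})V_0$, so $\mathbb E_0V_T\le2\sqrt\varepsilon\,V_0$. Define
$$\rho_a=\mathbb E_0\sum_t\alpha_{t,a}\mathbf 1\{A_t=a\},\qquad\lambda_a=\mathbb E_0\sum_t\alpha_{t,a}\Lambda_{t-1,a}.$$
We have shown that
$$\rho_a+w\lambda_a\ge\big(2-4\sqrt\varepsilon-o(1)\big)\sqrt{wn}. \tag{B.1}$$

***Step 2: the frontier.*** Let $\alpha_{t,1}=0$, and for $a\ge2$ let $s_a=2B_a$ and $w_a=n/s_a^2=o(1)$. The guarantee for arm $a$ under $\mathbb P_a$ gives
$$s_a\ge\mathbb E_0\sum_t\alpha_{t,a}\Lambda_{t-1,a}\mathbf 1\{A_t\ne a\}\ge\lambda_a-\rho_a/\varepsilon .$$
Together with (B.1), this yields $\rho_a\ge(1-4\sqrt\varepsilon-o(1))\,n/s_a$. Since $2B_1\ge\sum_{a\ge2}\rho_a$, the first claim follows.

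***Step 3: equal budgets.*** Let $w=1/k$ for all arms. In addition, deactivate all arms once $L_t=\sum_a\Lambda_{t,a}$ falls below $(1-\varepsilon)k$.

The martingales $\Lambda_{\cdot,a}$ are eventually bounded by $2/\varepsilon$. They are orthogonal, because only one of them moves in each round. By Doob's inequality, the additional deactivation has $\mathbb P_0$-probability $O(1/k)$. As $V_T=O(V_0)$, (B.1) remains valid.

The centred regret to $a$ under $\mathbb P_a$, averaged over $a$, equals
$$\frac1k\,\mathbb E_0\sum_t\Big(\alpha_{t,A_t}\big(L_{t-1}-2\Lambda_{t-1,A_t}\big)+\sum_a\alpha_{t,a}\Lambda_{t-1,a}\Big)\ge\big(1-\varepsilon-o(1)\big)\sum_a(\rho_a+w\lambda_a).$$
By (B.1), this is at least $((1-\varepsilon)(2-4\sqrt\varepsilon)-o(1))\sqrt{kn}$. Dividing by two and letting $\varepsilon\to0$ proves the second claim. ∎

## References

[1] J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, COLT, 2009.

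[2] J.-Y. Audibert, S. Bubeck and G. Lugosi, *Regret in online combinatorial optimization*, Math. Oper. Res. 39 (2014).

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. 32 (2002).

[4] E. Bayraktar, I. Ekren and X. Zhang, *A PDE approach for regret bounds under partial monitoring*, arXiv:2209.01256.

[5] G. Blanc, *Subsampling suffices for adaptive data analysis*, STOC, 2023.

[6] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. 1 (1973).

[7] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[8] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, *Regret to the best vs. regret to the average*, Mach. Learn. 72 (2008).

[9] A. Garivier, P. Ménard and G. Stoltz, *Explore first, exploit next: the true shape of regret in bandit problems*, Math. Oper. Res. 44 (2019).

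[10] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci. 71 (2005).

[11] M. Kapralov and R. Panigrahy, *Prediction strategies without loss*, NeurIPS, 2011.

[12] V. A. Kobzar and R. V. Kohn, *A PDE-based analysis of the symmetric two-armed Bernoulli bandit*, arXiv:2202.05767.

[13] W. M. Koolen, *The Pareto regret frontier*, NeurIPS, 2013.

[14] T. Lattimore, *The Pareto regret frontier for bandits*, NeurIPS, 2015; arXiv:1511.00048.

[15] T. Lattimore and C. Szepesvári, *An information-theoretic approach to minimax regret in partial monitoring*, COLT, 2019.

[16] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. 18 (1990).

[17] F. Orabona and D. Pál, *Coin betting and parameter-free online learning*, NeurIPS, 2016.

[18] J. Qian and C.-Y. Wei, *Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses*, arXiv:2602.07418.

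[19] M. Zhang, *Toward optimal switching regret for multi-armed bandits with oblivious adversary*, arXiv:2609.13547.

[20] J. Zimmert and T. Lattimore, *Connections between mirror descent, Thompson sampling and the information ratio*, NeurIPS, 2019.
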